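# A Short Proof of the Local Convergence of a QP-Free, Truncated Newton-Type Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper a short, self-contained proof is given of Ni's local convergence theorem for a QP-free, truncated Newton-type method. The theorem concerns a Kuhn-Tucker point at which the second derivatives are locally Lipschitz and the Jacobian uniqueness conditions hold. If the two thresholds of the method are small enough and the starting point is close enough, the iterates either reach this point or converge to it two-step Q-quadratically and R-quadratically. The proof uses no auxiliary algorithm and no change of variables. It shows that one quantity, the squared error plus the complementarity gap, is squared by each iteration, up to a constant factor. An example shows that the error itself may increase at every second iteration.

## 1. Introduction

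We are concerned with the inequality constrained problem

$$
\text{minimize } f(x)\quad\text{subject to } g_j(x)\ge 0,\quad j\in J=\{1,\dots,m\}, \tag{1.1}
$$

where $f,g_j:R^n\to R$ have continuous second derivatives.

Newton-type and hybrid methods for (1.1) that solve linear systems in place of quadratic programs were studied by Kleinmichel, Richter and Schönefeld (see [3], [4] and the account in [5]). Ni [5] allowed the linear systems to be solved inexactly, in the spirit of [1], and later analysed a different hybrid method in [6]. The main result of [5], Theorem 3.7, gives the local rate of the truncated Newton-type method under Assumptions 1 and 2 below.

The only proof of that theorem known to us is the one in [5]. It substitutes $u_j=v_j^2/2$ and $t_j=y_j^2/2$ for the multipliers and slacks (see [2] for the history of squared variables) and introduces a second algorithm in the new variables. The two algorithms are shown to correspond, and the second is identified with a perturbed Newton method for a system of order $n+2m$. Its rate and its starting neighbourhood are then carried back to the first. Several of these steps are referred to earlier papers.

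We analyse the original iteration directly, by means of two observations.

(1) Let $r$ be the squared error plus the gap $u^Tt$. The computed step and the step to the solution both satisfy the linear system of the method up to $O(r)$. They therefore differ by $O(r)$.

(2) In each pair $(u_j,t_j)$, the member that vanishes at the solution is $O(r)$, and the update multiplies it by a factor $O(r)$.

Thus the new error is $O(r)$, the new gap is $O(r^2)$, and the new value of $r$ is $O(r^2)$.

The comparison in (1) is the classical argument for exact and inexact Newton methods ([1], [7]), and Lemma 3.1 below is standard. Near the solution, $r$ is comparable to the squared error in the square-root variables of [5], so the choice of $r$ is indebted to that approach. Our contribution is the direct estimate, which makes the second algorithm, its Jacobian, the perturbation identity and the transfer of rates unnecessary. No result of the cited papers is used in the proof.

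We now fix notation and hypotheses. Norms are Euclidean, $g=(g_1,\dots,g_m)^T$, and $L(x,u)=f(x)-u^Tg(x)$. We write $z=(x,u,t)$ and $Z=\{z:\ u\ge0,\ t\ge0\}$. Let $(x^*,u^*)$ be a Kuhn-Tucker pair of (1.1), and put $t^*=g(x^*)$. Thus

$$
z^*=(x^*,u^*,t^*)\in Z,\qquad \nabla_xL(x^*,u^*)=0,\qquad (u^*)^Tt^*=0.
$$

The active set is $I=\{j:\ g_j(x^*)=0\}$.

**Assumption 1 (A1).** The Hessians of $f$ and of all $g_j$ satisfy a Lipschitz condition near $x^*$.

**Assumption 2 (A2).** The Jacobian uniqueness conditions hold:

(i) $u_j^*>0$ for $j\in I$;

(ii) the vectors $\nabla g_j(x^*)$, $j\in I$, are linearly independent;

(iii) $p^T\nabla^2_{xx}L(x^*,u^*)p>0$ whenever $p\ne0$ and $\nabla g_j(x^*)^Tp=0$ for all $j\in I$.

Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4 gives the example, on which the proof does not depend.

## 2. Algorithm

### 2.1 The subproblem

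Given thresholds $\epsilon,\epsilon'>0$, the working set at $z$ is

$$
J(z)=\{j\in J:\ u_j>\epsilon\ \text{ or }\ t_j<\epsilon'\}.
$$

The subproblem is the linear system $Qd=c$, where

$$
Q=\begin{pmatrix}-H&A\\A^T&D\end{pmatrix},\qquad
d=\begin{pmatrix}\Delta x\\ (q_j)_{j\in J(z)}\end{pmatrix},\qquad
c=\begin{pmatrix}\nabla_xL(x,u)\\ -(g_j(x)+t_j)_{j\in J(z)}\end{pmatrix}, \tag{2.1}
$$

$$
H=\nabla^2_{xx}L(x,u),\qquad A=(\nabla g_j(x))_{j\in J(z)},\qquad D=\operatorname{diag}(t_j/u_j)_{j\in J(z)}.
$$

The accuracy demanded of $d$ is governed by the function $\Psi$ of [5, (2.4)], which is given by

$$
2\Psi(z)=\|\nabla_xL(x,u)\|^2+\|t-g(x)\|^2+4u^Tt. \tag{2.2}
$$

### 2.2 The truncated Newton-type method

**Algorithm 1** (Ni [5])

**Step 0:** Take $\epsilon,\epsilon'>0$ and $z_0$ with $u_0>0$, $t_0>0$. Put $k=0$.

**Step 1:** Write $z=z_k$. Stop if $\Psi(z)=0$.

**Step 2:** Find any $d$ with

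$$
\|Qd-c\|<\min\{1/(k+1)^2,\ 2\Psi(z)\}, \tag{2.3}
$$

and put

$$
q_j=\nabla g_j(x)^T\Delta x+g_j(x)-t_j,\qquad j\notin J(z). \tag{2.4}
$$

**Step 3:** Define $z^+$ by $x^+=x+\Delta x$ and

$$
\begin{aligned}
u_j^+&=u_j\Big(1+\frac{q_j}{2u_j}\Big)^2, & t_j^+&=t_j\Big(\frac{q_j}{2u_j}\Big)^2, && j\in J(z),\\
t_j^+&=t_j\Big(1+\frac{q_j}{2t_j}\Big)^2, & u_j^+&=u_j\Big(\frac{q_j}{2t_j}\Big)^2, && j\notin J(z).
\end{aligned} \tag{2.5}
$$

**Step 4:** For each $j$ with $t_j^+<\epsilon'$ and $u_j^+<\epsilon$, replace $u_j^+$ by $\epsilon$. Put $z_{k+1}=z^+$, increase $k$ by one and return to Step 1.

**Remarks:** (i) On $Z$, the equation $\Psi(z)=0$ says exactly that $(x,u)$ is a Kuhn-Tucker pair and $t=g(x)$. This is the stopping test used in the analysis of [5] (see the proof of Lemma 3.2 there). A test with a positive tolerance only cuts the sequence short.

(ii) Like Theorem 3.7 of [5], our theorem concerns Algorithm 1 alone, and not its coupling with a method of multipliers.

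## 3. Local Convergence Rate

Throughout this section we assume that

$$
0<\epsilon<u_j^*\quad(j\in I),\qquad 0<\epsilon'<t_j^*\quad(j\notin I). \tag{3.1}
$$

Conditions (3.19) and (3.20) of [5] are the same inequalities with $u_j^*/4$ and $t_j^*/4$ on the right, so they imply (3.1). For $z\in Z$ define

$$
e(z)=\|z-z^*\|,\qquad r(z)=e(z)^2+u^Tt.
$$

**Lemma 3.1.** *Under A2 and (3.1), the matrix $Q$ is nonsingular at $z^*$.*

*Proof:* At $z^*$ we have $J(z^*)=I$ and $D=0$. If $-Hp+As=0$ and $A^Tp=0$, then $p^THp=p^TAs=0$, so $p=0$ by A2(iii). Then $As=0$, so $s=0$ by A2(ii). q.e.d.

The next lemma describes one iteration.

**Lemma 3.2.** *Let A1, A2 and (3.1) hold. There are $\delta\in(0,1/2]$ and $C\ge1$ such that the following is true for every $z\in Z$ with $e(z)\le\delta$. The working set is $I$, and $Q$ is nonsingular. For every $d$ with $\|Qd-c\|\le2\Psi(z)$, the point $z^+$ given by (2.4) and (2.5) is well defined, lies in $Z$ and is not changed by Step 4. Moreover,*

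$$
r(z)\le Ce(z),\qquad e(z^+)\le Cr(z),\qquad r(z^+)\le Cr(z)^2. \tag{3.2}
$$

*Proof:* Write $e=e(z)$ and $r=r(z)$. We take $\delta$ sufficiently small. The constants in $O(\cdot)$ are independent of $z$ and $d$.

(1) *Points near $z^*$.* Name the members of each pair by

$$
(a_j,b_j)=(u_j,t_j)\quad(j\in I),\qquad (a_j,b_j)=(t_j,u_j)\quad(j\notin I),
$$

and similarly at $z^*$ and $z^+$, so that $b_j^*=0$. By (3.1), all points near $z^*$ satisfy

$$
u_j>\epsilon\quad(j\in I),\qquad u_j<\epsilon,\ \ t_j>\epsilon'\quad(j\notin I). \tag{3.3}
$$

Hence $J(z)=I$, and the denominators $a_j$ in (2.1) and (2.5) are bounded away from zero. By Lemma 3.1 and continuity, $Q^{-1}$ exists and is bounded. From $a_jb_j\le u^Tt\le r$, from $b_j\le e$, and from (2.2), respectively, we obtain

$$
b_j=O(r),\qquad r=O(e),\qquad \Psi(z)=O(r). \tag{3.4}
$$

The last estimate uses that $\nabla_xL$ and $t-g(x)$ are continuously differentiable and vanish at $z^*$.

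(2) *The linear system.* By A1, Taylor expansion about $(x,u)$ gives

$$
0=\nabla_xL(x,u)+H(x^*-x)-\sum_{j\in J}(u_j^*-u_j)\nabla g_j(x)+O(e^2),
$$

$$
t_j^*=g_j(x)+\nabla g_j(x)^T(x^*-x)+O(e^2),\qquad j\in J. \tag{3.5}
$$

Let $d^*=\big(x^*-x,\ (u_j^*-u_j)_{j\in I}\big)$ be the step to the solution. Substituting these expansions in (2.1) and using (3.4), we find

$$
Qd^*-c=\begin{pmatrix}\sum_{j\notin I}b_j\nabla g_j(x)\\ (b_ju_j^*/u_j)_{j\in I}\end{pmatrix}+O(e^2)=O(r).
$$

Also $Qd-c=O(r)$, by hypothesis and (3.4). Since $Q^{-1}$ is bounded, $d-d^*=O(r)$. This means that

$$
x^+=x^*+O(r),\qquad a_j+q_j=a_j^*+O(r) \tag{3.6}
$$

for $j\in I$. The second relation holds for $j\notin I$ as well, because (2.4) and (3.5) give

$$
t_j+q_j=t_j^*+\nabla g_j(x)^T(x^+-x^*)+O(e^2).
$$

(3) *The update.* By (3.6) and (3.4), $q_j=O(e)$, so $q_j^2=O(r)$. For every $j\in J$, formula (2.5) now yields

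$$
a_j^+=a_j+q_j+\frac{q_j^2}{4a_j}=a_j^*+O(r),\qquad b_j^+=b_j\,\frac{q_j^2}{4a_j^2}=O(r^2).
$$

Therefore $e(z^+)=O(r)$ and $(u^+)^Tt^+=\sum_j a_j^+b_j^+=O(r^2)$. Together with (3.4), this proves (3.2).

Finally, $z^+\in Z$ by (2.5). Since $e(z^+)=O(e)$, the point $z^+$ satisfies (3.3) when $\delta$ is small, and so Step 4 does not change it. q.e.d.

The convergence theorem follows by induction.

**Theorem 3.3.** *Let $(x^*,u^*)$ be a Kuhn-Tucker pair of (1.1) satisfying A1 and A2, and let $\epsilon,\epsilon'$ satisfy (3.1). There are $\delta^*>0$ and $C\ge1$ such that Algorithm 1 is well defined for every $z_0\in Z$ with $\|z_0-z^*\|\le\delta^*$, in particular for every such $z_0$ with $u_0>0$, $t_0>0$. For any choice of the truncated solutions in Step 2, either the algorithm stops after finitely many iterations with $z_k=z^*$, or for all $k\ge0$*

$$
\|z_{k+2}-z^*\|\le C^4\|z_k-z^*\|^2,\qquad \|z_{k+1}-z^*\|\le 2^{-2^k}. \tag{3.7}
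$$

*In the latter case $\{z_k\}$ converges to $z^*$ two-step Q-quadratically and R-quadratically.*

*Proof:* Take $\delta$ and $C$ from Lemma 3.2, and put $\delta^*=\delta/C^2$, $e_k=e(z_k)$, $r_k=r(z_k)$. We claim that every iterate lies in $Z$ and satisfies

$$
e_k\le\delta,\qquad Cr_k\le\delta^{2^k}. \tag{3.8}
$$

For $k=0$ this follows from $Cr_0\le C^2e_0\le\delta$. Suppose that it holds for $k$ and that $\Psi(z_k)>0$. Then (2.3) can be satisfied, for instance by $d=Q^{-1}c$. For any $d$ satisfying (2.3), Lemma 3.2 gives $z_{k+1}\in Z$ and

$$
e_{k+1}\le Cr_k\le\delta^{2^k}\le\delta,\qquad Cr_{k+1}\le(Cr_k)^2\le\delta^{2^{k+1}}.
$$

This proves the claim and, since $\delta\le1/2$, the second inequality in (3.7). The first follows from (3.2):

$$
e_{k+2}\le Cr_{k+1}\le C^2r_k^2\le C^4e_k^2.
$$

It remains to consider a stop, $\Psi(z_k)=0$. At such a point $\nabla_xL=0$, $t=g(x)$ and all $b_j=0$, so $c=0$. Lemma 3.2 then applies to $d=0$, for which all $q_j=0$ and $z^+=z_k$. Hence $r_k\le Cr_k^2\le r_k/2$ by (3.8). Thus $r_k=0$ and $z_k=z^*$. q.e.d.

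## 4. An Example

We show that "two-step" cannot be omitted from Theorem 3.3. Let $n=m=1$, $f(x)=g_1(x)=x$ and $\epsilon=\epsilon'=1/8$. Then $z^*=(0,1,0)$, and all the hypotheses hold. At a point $(0,u,t)$ with $u\ge1$, the choice $d=(0,q)$ gives

$$
Qd-c=(q-1+u,\ \ t+tq/u),\qquad 2\Psi=(1-u)^2+t^2+4ut.
$$

Suppose that $z_{2i}=(0,1,\tau)$ with $0<\tau\le16^{-i}/4$, and put $s=1+\tau/2$.

(1) Choose $q=\tau$. The residual is $(\tau,\ \tau+\tau^2)$. Its norm is less than $3\tau$, and $3\tau<\min\{(2i+1)^{-2},2\Psi\}$. The next iterate is $z_{2i+1}=(0,\ s^2,\ \tau^3/4)$.

(2) Now choose $q=-\tau s$. The residual is $\big(-\tau^2/4,\ (1-\tau/s)\tau^3/4\big)$. Its norm is less than $\tau^2/2$, and $\tau^2/2<\min\{(2i+2)^{-2},2\Psi\}$. The next iterate is $z_{2i+2}=\big(0,\ 1,\ \tau^5/(16s^2)\big)$.

Step 4 has no effect, since $u\ge1$ throughout. As $0<\tau^5/(16s^2)\le\tau/16$, the construction can be repeated indefinitely, and it can start arbitrarily close to $z^*$. For every $i$,

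$$
\|z_{2i+1}-z^*\|\ge s^2-1>\tau=\|z_{2i}-z^*\|.
$$

So a sequence generated by Algorithm 1 need not even converge Q-linearly in the Euclidean norm. This is why the induction in Section 3 is carried by $r$ rather than by the error.
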